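# Completeness without Translation for Two Logics of Belief Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belardinelli and Zhang (2026) axiomatize two dynamic logics in which agents can give up beliefs: hedged public announcement logic (HPAL) and generalized dynamic epistemic logic (GDEL). They obtain completeness by translating every formula into a static language. We show that the translation can be omitted. The calculation that verifies the reduction axioms, read backwards, supplies the dynamic case of the ordinary truth lemma. This gives a short, self-contained proof that both systems are sound and strongly complete over all Kripke models. It also shows that replacement of equivalents is redundant in HPAL, given necessitation for the dynamic modalities. With infinitely many atoms, that rule can take the place of the composition axiom in GDEL, as Belardinelli and Zhang conjectured.

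## 1 Introduction

In dynamic epistemic logic (DEL), an event changes what agents believe by transforming a Kripke model. The product update of [2] lets an agent rule possibilities out. Belardinelli and Zhang [4] introduce two updates that also let her take them back: contraction after a *hedged* announcement that $\varphi$ might be false, and a generalized product update. Their main theorems say that the systems HPAL and GDEL are sound and complete for these updates [4, Theorems 4.2 and 7.7].

Both theorems are proved by reduction. One shows that every formula is provably equivalent to a static one, and then appeals to completeness of the static logic. This requires an argument that nested dynamic modalities, including those inside announcements and preconditions, can all be eliminated within the calculus.

We give a proof in which nothing is eliminated. Label the worlds of a model with formulas, respecting the static truth clauses. To update the labelling, attach $\psi$ to a world of the new model when "after the update, $\psi$" was attached to the old world. *The reduction axioms say exactly that the new labelling respects the static truth clauses again.* One direction of this equivalence gives soundness. The other lets the usual induction in the truth lemma pass through a dynamic modality, by moving to the updated model. We obtain both theorems for the full languages and with arbitrary sets of premises, without assuming any completeness theorem for modal logic.

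**Related literature.** Reduction goes back to Plaza [9]. It can be run from the outside in, using a composition axiom and a complexity measure [6, Chapter 7], or from the inside out [3, Appendix B; 7]. Balbiani and van Ditmarsch [1] prove a truth lemma directly for a language with announcements, using a specially designed order on formulas.

The work closest to ours is that of Wang and Cao [11], extended to event models by Wang and Aucher [10]; see also [8] for relation-changing updates. These authors avoid translation by treating updates as transitions in a canonical model. They prove a truth lemma for this auxiliary semantics and then show that it agrees with the intended one. Our updated label is their canonical successor. The difference is that we place it directly on the updated model, so that the auxiliary semantics and the comparison are unnecessary. Labellings are a form of Hintikka structure, and our canonical model is the textbook one [5, Chapter 4 and Section 7.1].

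The new steps are proved in the main text and the routine ones in Appendix A. Appendix B shortens the separate impossibility result [4, Theorem 3.2].

## 2 Static framework

Fix a countable set $At$ of atoms and a finite set $Ag$ of agents. Both of our languages extend the grammar

$$\varphi ::= \top \mid p \mid \neg\varphi \mid \varphi\wedge\varphi \mid \forall\varphi \mid B_a\varphi$$

by a clause for dynamic modalities. The other Boolean connectives are abbreviations, and the empty conjunction is $\top$.

A Kripke model $\mathcal M=(W,R,V)$ has a nonempty set of worlds $W$, arbitrary successor sets $R_a(w)\subseteq W$, and a valuation $V$. Its satisfaction relation $\vDash$ obeys the following *static clauses*, which we state for any relation $\Vdash$ between worlds and formulas.

- **C0.** $w\Vdash\top$.
- **C1.** $w\Vdash p$ iff $w\in V(p)$.
- **C2.** $w\Vdash\neg\psi$ iff $w\nVdash\psi$.
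- **C3.** $w\Vdash\psi\wedge\chi$ iff $w\Vdash\psi$ and $w\Vdash\chi$.
- **C4.** $w\Vdash\forall\psi$ iff $v\Vdash\psi$ for all $v\in W$.
- **C5.** $w\Vdash B_a\psi$ iff $v\Vdash\psi$ for all $v\in R_a(w)$.

The two systems of [4] share the axioms and rules of Table 1. By a *theory* we mean a system that includes these.

| Name | Axiom or rule |
|---|---|
| CL | propositional tautologies |
| K | $\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi)$, where $\Box$ is $\forall$ or $B_a$ |
| $\forall$T | $\forall\varphi\to\varphi$ |
| $\forall$5 | $\neg\forall\varphi\to\forall\neg\forall\varphi$ |
| $\forall$B | $\forall\varphi\to B_a\varphi$ |
| MP | modus ponens |
| NEC | necessitation for every modality, static or dynamic |

*Table 1: The common base.*

Write $\Gamma\vdash\varphi$ if $\gamma_1\wedge\dots\wedge\gamma_n\to\varphi$ is a theorem for some $\gamma_1,\dots,\gamma_n\in\Gamma$. Write $\Gamma\vDash\varphi$ if $\varphi$ is true at every world, in any Kripke model, at which all of $\Gamma$ is true. A theory is *sound and strongly complete* if these two relations coincide.

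## 3 Reduction arguments and labellings

The shortest earlier method we know for such systems is inside-out reduction. Written out, it has six steps:

1. Verify the reduction axioms.
2. Build a canonical model for the static logic.
3. Prove its truth lemma by induction.
4. Establish replacement of provable equivalents, unless it is a rule.
5. Eliminate one dynamic modality in front of a static formula, by a second induction.
6. Eliminate all dynamic modalities, by a third induction.

We keep steps 1–3 and omit steps 4–6. In exchange, step 1 is stated as an equivalence, step 2 is carried out in the full language, and step 3 gains one case. For GDEL we also need a brief lemma on events whose precondition fails.

**Definition 3.1 (Labelling).** A *labelling* on $\mathcal M$ is a relation $\Vdash$ between its worlds and the formulas of the full language that obeys C0–C5. For a theory $\mathsf L$, it is an *$\mathsf L$-labelling* if every theorem of $\mathsf L$ holds at every world under $\Vdash$. It is *correct on* $\varphi$ if, for all $w$, we have $w\Vdash\varphi$ iff $\mathcal M,w\vDash\varphi$.

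Thus a labelling treats a formula that begins with a dynamic modality as if it were a new atom.

**Lemma 3.2 (Existence).** *For any theory $\mathsf L$, every $\mathsf L$-consistent set holds at some world of some Kripke model under some $\mathsf L$-labelling.*

*Proof sketch.* Take the canonical model and label each maximal consistent set by its own members. The full proof, which uses only Table 1, is in Appendix A. ∎

For completeness it therefore suffices to show that $\mathsf L$-labellings are correct on all formulas.

## 4 A new proof for hedged announcements

The language $\mathcal L^{\div}$ has dynamic formulas $[\div\varphi]\psi$, with $\varphi$ and $\psi$ arbitrary formulas of $\mathcal L^{\div}$.

**Definition 4.1 (Contraction [4]).** The model $\mathcal M^{\div\varphi}=(W,R^{\div\varphi},V)$ is given by

$$R_a^{\div\varphi}(w)=\begin{cases}R_a(w)\cup\{v:\mathcal M,v\vDash\neg\varphi\}&\text{if }\mathcal M,w\vDash B_a\varphi,\\ R_a(w)&\text{otherwise.}\end{cases}$$

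We set $\mathcal M,w\vDash[\div\varphi]\psi$ iff $\mathcal M^{\div\varphi},w\vDash\psi$.

The theory HPAL consists of Tables 1 and 2.

| Name | Axiom or rule |
|---|---|
| A1 | $[\div\varphi]p\leftrightarrow p$ |
| A2 | $[\div\varphi]\neg\psi\leftrightarrow\neg[\div\varphi]\psi$ |
| A3 | $[\div\varphi](\psi\wedge\chi)\leftrightarrow([\div\varphi]\psi\wedge[\div\varphi]\chi)$ |
| A4 | $[\div\varphi]\forall\psi\leftrightarrow\forall[\div\varphi]\psi$ |
| A5 | $[\div\varphi]B_a\psi\leftrightarrow\big(B_a[\div\varphi]\psi\wedge(B_a\varphi\to\forall(\neg\varphi\to[\div\varphi]\psi))\big)$ |
| RE | from $\varphi\leftrightarrow\psi$ infer $\chi[\varphi/p]\leftrightarrow\chi[\psi/p]$ |

*Table 2: The dynamic part of HPAL.*

**Theorem 4.2.** *HPAL is sound and strongly complete for $\mathcal L^{\div}$ over all Kripke models.*

The proof rests on matching each axiom A$i$ with the clause C$i$.

**Lemma 4.3 (Update).** *Let $\Vdash$ be a labelling on $\mathcal M$ that is correct on $\varphi$, and define*

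$$w\Vdash'\psi\quad\text{iff}\quad w\Vdash[\div\varphi]\psi .$$

*For $1\le i\le5$, all instances of A$i$ for this $\varphi$ hold everywhere under $\Vdash$ iff $\Vdash'$ obeys C$i$ on $\mathcal M^{\div\varphi}$.*

*Proof.* For $i\le4$, unfolding A$i$ at $w$ gives C$i$ at $w$ word for word. For instance, A2 says that $w\Vdash'\neg\psi$ iff $w\nVdash'\psi$.

The left side of A5 says that $w\Vdash' B_a\psi$. Its right side says that $v\Vdash'\psi$ for every $v\in R_a(w)$ and, if $\varphi$ holds throughout $R_a(w)$ under $\Vdash$, also for every $v$ with $v\nVdash\varphi$. Since $\Vdash$ is correct on $\varphi$, these worlds $v$ make up exactly $R_a^{\div\varphi}(w)$. ∎

*Proof of Theorem 4.2.* **Soundness.** Apply Lemma 4.3 to satisfaction in $\mathcal M$. Then $\Vdash'$ is satisfaction in $\mathcal M^{\div\varphi}$, which obeys C1–C5. So A1–A5 are valid. Table 1 and RE are checked in Appendix A.

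**Completeness.** We show by structural induction on a formula that *every HPAL-labelling on every model is correct on it*. The static cases are immediate, because $\Vdash$ and $\vDash$ obey the same clauses.

Consider $[\div\varphi]\psi$ and an HPAL-labelling $\Vdash$ on $\mathcal M$. By the induction hypothesis, $\Vdash$ is correct on $\varphi$. So $\Vdash'$ obeys C1–C5 by Lemma 4.3. If $\theta$ is a theorem, such as $\top$, then $[\div\varphi]\theta$ is a theorem by NEC, and so $\theta$ holds everywhere under $\Vdash'$. Hence $\Vdash'$ is an HPAL-labelling on $\mathcal M^{\div\varphi}$. The induction hypothesis for $\psi$ now gives

$$w\Vdash[\div\varphi]\psi\iff w\Vdash'\psi\iff\mathcal M^{\div\varphi},w\vDash\psi\iff\mathcal M,w\vDash[\div\varphi]\psi .$$

This ends the induction. If $\Gamma\nvdash\chi$, Lemma 3.2 gives an HPAL-labelling under which $\Gamma\cup\{\neg\chi\}$ holds at some world. That labelling is correct, so $\Gamma\nvDash\chi$. ∎

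The argument never looks inside $\varphi$ or $\psi$, which is why nested announcements need no separate treatment. It also never uses RE.

## 5 Generalized DEL

The same proof applies to the more general updates of [4].

**Definition 5.1 (Generalized product update [4]).** A *generalized event model* $\mathcal E=(E,Q,Q^+,pre)$ has a finite nonempty set $E$ of events, sets $Q_a(e),Q_a^+(e)\subseteq E$, and a formula $pre(e)$ for each event. The model $\mathcal M\otimes\mathcal E$ has worlds and successor sets

$$W^{\mathcal E}=\{(w,e):\mathcal M,w\vDash pre(e)\},$$

$$R_a^{\mathcal E}(w,e)=W^{\mathcal E}\cap\Big(\big(W\times Q_a^+(e)\big)\cup\big(R_a(w)\times Q_a(e)\big)\Big),$$

and $(w,e)$ satisfies the same atoms as $w$. We set $\mathcal M,w\vDash[\mathcal E,e]\psi$ iff either $(w,e)\notin W^{\mathcal E}$ or $\mathcal M\otimes\mathcal E,(w,e)\vDash\psi$.

The language $\mathcal L_{DEL}$ has dynamic formulas $[\mathcal E,e]\psi$, and preconditions may themselves be dynamic. Formulas and event models are generated together, so the immediate constituents of $[\mathcal E,e]\psi$ are $\psi$ and all the preconditions of $\mathcal E$.

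**Definition 5.2 (Composition [4]).** For $\mathcal E$ and $\mathcal F$ with event sets $E$ and $F$, the event model $\mathcal E\circ\mathcal F$ has events $E\times F$, with

$$\begin{aligned}
pre(e,f)&=pre(e)\wedge[\mathcal E,e]pre(f),\\
Q_a(e,f)&=Q_a(e)\times Q_a(f),\\
Q_a^+(e,f)&=\big(E\times Q_a^+(f)\big)\cup\big(Q_a^+(e)\times Q_a(f)\big).
\end{aligned}$$

The theory GDEL consists of Tables 1 and 3. In this section, axiom names refer to Table 3.

| Name | Axiom |
|---|---|
| A1 | $[\mathcal E,e]p\leftrightarrow(pre(e)\to p)$ |
| A2 | $[\mathcal E,e]\neg\psi\leftrightarrow(pre(e)\to\neg[\mathcal E,e]\psi)$ |
| A3 | $[\mathcal E,e](\psi\wedge\chi)\leftrightarrow([\mathcal E,e]\psi\wedge[\mathcal E,e]\chi)$ |
| A4 | $[\mathcal E,e]\forall\psi\leftrightarrow\big(pre(e)\to\bigwedge_{f\in E}\forall[\mathcal E,f]\psi\big)$ |
| A5 | $[\mathcal E,e]B_a\psi\leftrightarrow\big(pre(e)\to(\bigwedge_{f\in Q_a^+(e)}\forall[\mathcal E,f]\psi\wedge\bigwedge_{f\in Q_a(e)}B_a[\mathcal E,f]\psi)\big)$ |
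| A6 | $[\mathcal E,e][\mathcal F,f]\psi\leftrightarrow[\mathcal E\circ\mathcal F,(e,f)]\psi$ |

*Table 3: The dynamic part of GDEL.*

**Theorem 5.3.** *GDEL is sound and strongly complete for $\mathcal L_{DEL}$ over all Kripke models.*

The one new feature is that an event may fail to be executable. This is handled by the following schema, whose counterpart for public announcements is studied in [11]:

$$\neg pre(e)\to[\mathcal E,e]\psi.\tag{V}$$

**Lemma 5.4.** *GDEL proves every instance of* (V).

*Proof.* Use induction on $\psi$, for all $(\mathcal E,e)$ at once. For $\top$, use NEC. For $p$, $\neg\chi$, $\forall\chi$ and $B_a\chi$, the right side of the relevant axiom has antecedent $pre(e)$. For conjunctions, use A3 and the induction hypothesis. For $[\mathcal F,f]\chi$, use A6 and the hypothesis for $\chi$, since $\neg pre(e)$ implies $\neg pre(e,f)$. ∎

**Lemma 5.5 (Update).** *Let $\Vdash$ be a labelling on $\mathcal M$ that is correct on the preconditions of $\mathcal E$ and under which* (V) *holds everywhere. For $(w,e)\in W^{\mathcal E}$, define*

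$$(w,e)\Vdash'\psi\quad\text{iff}\quad w\Vdash[\mathcal E,e]\psi .$$

*For $1\le i\le5$, all instances of A$i$ for this $\mathcal E$ hold everywhere under $\Vdash$ iff $\Vdash'$ obeys C$i$ on $\mathcal M\otimes\mathcal E$.*

*Proof.* By correctness, $(w,e)\in W^{\mathcal E}$ iff $w\Vdash pre(e)$. For a pair $(w,e)$ outside $W^{\mathcal E}$, (V) gives $w\Vdash[\mathcal E,e]\psi$ for all $\psi$, so both sides of each axiom hold.

For a pair inside $W^{\mathcal E}$, we claim that A$i$ at $w$ says the same as C$i$ at $(w,e)$. This is immediate for $i\le3$. The right sides of A4 and A5 say that $v\Vdash[\mathcal E,f]\psi$ for all $(v,f)$ in, respectively,

$$W\times E\qquad\text{and}\qquad\big(W\times Q_a^+(e)\big)\cup\big(R_a(w)\times Q_a(e)\big).$$

Pairs outside $W^{\mathcal E}$ meet this requirement automatically. What remains is that $(v,f)\Vdash'\psi$ throughout $W^{\mathcal E}$ and $R_a^{\mathcal E}(w,e)$, respectively. These are the right sides of C4 and C5. ∎

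*Proof of Theorem 5.3.* **Soundness.** Satisfaction in $\mathcal M$ meets the hypotheses of Lemma 5.5, and $\Vdash'$ is then satisfaction in $\mathcal M\otimes\mathcal E$. So A1–A5 are valid. Table 1 and A6 are checked in Appendix A.

**Completeness.** By Lemma 3.2, it suffices to show that every GDEL-labelling $\Vdash$ on every model $\mathcal M$ is correct on every formula. We use structural induction, and again only the case $[\mathcal E,e]\psi$ needs an argument.

By the induction hypothesis, $\Vdash$ is correct on the preconditions of $\mathcal E$. By Lemma 5.4, (V) holds everywhere under $\Vdash$. So if $(w,e)\notin W^{\mathcal E}$, the formula holds at $w$ under both $\Vdash$ and $\vDash$.

Suppose $(w,e)\in W^{\mathcal E}$. The relation $\Vdash'$ obeys C1–C5 by Lemma 5.5, and all theorems hold everywhere under it by NEC. It is therefore a GDEL-labelling on $\mathcal M\otimes\mathcal E$, and the induction hypothesis for $\psi$ gives

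$$w\Vdash[\mathcal E,e]\psi\iff(w,e)\Vdash'\psi\iff\mathcal M\otimes\mathcal E,(w,e)\vDash\psi\iff\mathcal M,w\vDash[\mathcal E,e]\psi.\qquad∎$$

Completeness used A6 only to obtain (V). This settles the conjecture stated in a footnote to Section 7 of [4], which is part 2 below. For similar results on public announcements, see [11].

**Corollary 5.6.** *The following theories, both with NEC for all modalities, are sound and strongly complete over all Kripke models:*

1. *HPAL without RE;*
2. *GDEL with RE in place of A6, provided that $At$ is infinite.*

*Proof.* The proof of Theorem 4.2 gives part 1 as it stands. For part 2, RE preserves validity by Appendix A, so we need only derive (V). Choose an atom $p$ that does not occur in $\mathcal E$. Applying RE to $\psi\leftrightarrow\neg\neg\psi$ in the context $[\mathcal E,e]p$ gives $[\mathcal E,e]\psi\leftrightarrow[\mathcal E,e]\neg\neg\psi$. The right side follows from $\neg pre(e)$ by A2. ∎

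## 6 Conclusion and future work

For both HPAL and GDEL, we have shown that each Kripke model carries exactly one labelling under which all theorems hold, namely its satisfaction relation. That satisfaction is such a labelling is soundness. That there is no other gives completeness, once it is applied to the canonical model. Both facts come from the same update lemma.

The method needs updated models to stay within the class over which the induction ranges. Generalized updates can destroy transitivity and Euclideanness [4, Section 8], so the proof does not transfer as it stands to introspective belief. A natural next step is to try it on classes of event models that preserve these properties.

## A Proofs

*Proof of Lemma 3.2.* By Lindenbaum's lemma, extend the given set to a maximal consistent set $w_0$. Let $W$ consist of the maximal consistent sets that contain the same formulas of the form $\forall\chi$ as $w_0$.

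Let $w\in W$, and let $\Box$ be $\forall$ or $B_a$. Write $S_\Box(w)$ for the collection of all maximal consistent sets that include $\{\psi:\Box\psi\in w\}$. Then

$$\Box\psi\in w\quad\text{iff}\quad\psi\in v\text{ for all }v\in S_\Box(w).\tag{$*$}$$

Left to right is the definition. Conversely, if the right side holds, Lindenbaum's lemma gives a theorem $\psi_1\wedge\dots\wedge\psi_n\to\psi$ with each $\Box\psi_j\in w$. Then $\Box\psi\in w$ by K and NEC.

The modality $\forall$ satisfies the S5 axioms, so $\theta\to\forall\theta$ is a theorem whenever $\theta$ is $\forall\chi$ or $\neg\forall\chi$. By $\forall$B, so is $\theta\to B_a\theta$. Hence $S_\Box(w)\subseteq W$. Moreover $W\subseteq S_\forall(w)$ by $\forall$T, so $S_\forall(w)=W$.

Put $R_a(w)=S_{B_a}(w)$ and $V(p)=\{w\in W:p\in w\}$, and let $w\Vdash\psi$ iff $\psi\in w$. Clause C1 holds by definition, and C4 and C5 are $(*)$. Maximal consistency gives C0, C2 and C3 and puts every theorem in every world. The given set holds at $w_0$. ∎

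*Soundness of Table 1 and RE.* The axioms of Table 1 are valid by C0–C5, and MP preserves validity. So does NEC, since each modality only requires its argument to be true at certain worlds of a Kripke model.

For RE, call two formulas equivalent if they have the same truth set in every model. The models $\mathcal M^{\div\varphi}$ and $\mathcal M\otimes\mathcal E$ depend on $\varphi$ and on the preconditions only through their truth sets in $\mathcal M$. So every formula constructor of either language respects equivalence in each immediate constituent, and RE preserves validity. ∎

*Validity of A6.* The world $((w,e),f)$ exists in $(\mathcal M\otimes\mathcal E)\otimes\mathcal F$ iff $\mathcal M,w\vDash pre(e)\wedge[\mathcal E,e]pre(f)$. This is also the condition for $(w,(e,f))$ to exist in $\mathcal M\otimes(\mathcal E\circ\mathcal F)$.

Identify both with the triple $(w,e,f)$. In both models it satisfies the atoms true at $w$, and its $a$-successors are the existing triples in

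$$\big(W\times E\times Q_a^+(f)\big)\cup\big(W\times Q_a^+(e)\times Q_a(f)\big)\cup\big(R_a(w)\times Q_a(e)\times Q_a(f)\big).$$

So the models coincide. The two sides of A6 are either both vacuously true at $w$, or evaluate $\psi$ at the same world of the same model. ∎

## B Plausibility updates

In the plausibility models of [4], worlds and events carry total preorders $\preceq_a$ and $\le_a$ in which nonempty sets have minima. The formula $B_a\psi$ means that $\psi$ holds at all $\preceq_a$-minimal worlds. The update $\mathcal M*\mathcal E$ has the worlds and valuation of a product update, with $(w,e)\preceq_a(v,f)$ iff either $e<_af$, or $e$ and $f$ are tied and $w\preceq_av$.

Let $\mathcal M$ have two worlds $w\prec_a v$, with $p$ true only at $v$. Let $\mathcal N$ be the same model with the two worlds tied.

**Theorem B.1** ([4, Theorem 3.2]). *No plausibility update of $\mathcal M$ is modally equivalent to $\mathcal N$.*

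*Proof.* Any two minimal worlds of $\mathcal M*\mathcal E$ are tied. So their first coordinates are tied in $\mathcal M$, and hence equal. Thus $B_ap\vee B_a\neg p$ holds everywhere in $\mathcal M*\mathcal E$, whereas it holds nowhere in $\mathcal N$. ∎

## References

[1] P. Balbiani and H. van Ditmarsch (2015). A simple proof of the completeness of APAL. *Studies in Logic* 8. arXiv:1409.2612.

[2] A. Baltag, L. S. Moss and S. Solecki (1998). The logic of public announcements, common knowledge, and private suspicions. *Proceedings of TARK 1998*, 43–56.

[3] A. Baltag and S. Smets (2020). Learning what others know. *Proceedings of LPAR-23*. arXiv:2109.07255.

[4] G. Belardinelli and S. Zhang (2026). Belief contraction in dynamic epistemic logic. *AiML 2026*. arXiv:2606.31861.

[5] P. Blackburn, M. de Rijke and Y. Venema (2001). *Modal Logic*. Cambridge University Press.

[6] H. van Ditmarsch, W. van der Hoek and B. Kooi (2008). *Dynamic Epistemic Logic*. Springer.

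[7] A. H. From (2021). Public announcement logic. *Archive of Formal Proofs*.

[8] R. Hatano and K. Sano (2021). Recapturing dynamic logic of relation changers via bounded morphisms. *Studia Logica* 109.

[9] J. Plaza (1989). Logics of public communications. Reprinted in *Synthese* 158 (2007), 165–179.

[10] Y. Wang and G. Aucher (2013). An alternative axiomatization of DEL and its applications. *Proceedings of IJCAI 2013*.

[11] Y. Wang and Q. Cao (2013). On axiomatizations of public announcement logic. *Synthese* 190 (S1), 103–134.
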